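# Tight Confidence Widths for Online Kernel Regression with Randomized Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Simchi-Levi (2026) showed that an adaptive design can force Gaussian process confidence intervals to have width of order $\sqrt{\gamma_n}$, where $\gamma_n$ is the maximal information gain. Their design places every query exactly. We determine how much of this lower bound survives when the learner chooses only the *law* of each query, from a family $\mathcal P$. For every family of atomless laws with polynomial covering numbers, the worst-case width over kernels is
$$\sqrt{\min\{\gamma_n,\mathfrak s_n(\mathcal P)\}}$$
up to polylogarithmic factors, where $\mathfrak s_n(\mathcal P)$ is a star number of the family.

For randomly perturbed queries in $\mathbb R^d$, the answer depends on the shape of the perturbation. A Gaussian perturbation of any fixed size gives polylogarithmic width for every bounded kernel. A uniform perturbation does not when $d\ge2$: the worst-case width is $\widetilde\Theta(n^{(d-1)/(4d-2)})$ for a cube and $\widetilde\Theta(n^{(d-1)/(4d)})$ for a ball.

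## 1 Introduction

Algorithms for kernelized bandits and reinforcement learning usually measure uncertainty with a surrogate Gaussian process (GP). The learner observes $y_i=f(x_i)+\epsilon_i$, where $f$ has norm at most $B$ in a reproducing kernel Hilbert space (RKHS) and the noise is $R$-sub-Gaussian. At a test point $x_0$ it asserts that
$$|f(x_0)-\mu_n(x_0)|\le\rho\,\sigma_n(x_0).\tag{1}$$
Here $\mu_n$ and $\sigma_n$ are the GP posterior mean and standard deviation with regularization parameter $\lambda$, and $\rho$ is the *width*.

If the design is independent of the noise, the width $B+(R/\lambda)\sqrt{2\log(2/\delta)}$ gives coverage $1-\delta$ (Vakili et al., 2021a). For adaptive designs, the known width has an extra term of order $\sqrt{\gamma_n}$. Vakili et al. (2021b) asked whether this term could be made polylogarithmic. Building on Lattimore (2023), Hu and Simchi-Levi (2026) proved that it cannot, using the sum of a linear and a periodic Sobolev kernel on a rectangle.

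Their construction uses exact control of the queries. One coordinate follows a fixed grid, and the other is a prescribed function of the past noise. Learners often have less control. An instrument may miss its target, queries may be dithered on purpose, or part of each query may be a random context. This leads to the following question.

> *How far does the $\sqrt{\gamma_n}$ lower bound extend when the learner chooses only the distribution of each query?*

We answer it for a general family $\mathcal P$ of query laws. Call $D$ laws a *star* if each has a region on which it outweighs all the others together, and which it hits with probability at least $D/n$. We show that a star of size $D$ forces width of order $\sqrt D$ for some kernel. We then show that stars are the only obstruction: up to logarithmic factors, no kernel and no adaptive strategy can force a larger width.

As an example, let the learner aim at $u_i\in[0,1]^d$ and obtain the query $x_i=u_i+\eta\zeta_i$, which it observes. For fixed $\eta>0$, the worst-case widths are as follows, up to polylogarithmic factors.

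| Law of $\zeta_i$ | Width | Width for $d=2$ |
|---|---|---|
| Uniform on a cube | $\min\{\sqrt{\gamma_n},\,n^{(d-1)/(4d-2)}\}$ | $\min\{\sqrt{\gamma_n},\,n^{1/6}\}$ |
| Uniform on a ball | $\min\{\sqrt{\gamma_n},\,n^{(d-1)/(4d)}\}$ | $\min\{\sqrt{\gamma_n},\,n^{1/8}\}$ |
| Gaussian | $1$ | $1$ |

Thus the $\sqrt{\gamma_n}$ lower bound extends to uniformly perturbed queries up to an explicit power of $n$, and no further. Under Gaussian perturbation, the polylogarithmic width sought by Vakili et al. (2021b) is valid for every bounded kernel, with no change to the estimator.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $Pg=\int g\,dP$. The closed unit ball is $\mathbb B$, Lebesgue measure is $\operatorname{vol}$, and $\preceq$ is the semidefinite order. The standard basis vectors are $\mathbf e_j$, and their sum is $\mathbf 1$. For a positive operator $V$, we set $\|u\|_V^2=\langle u,Vu\rangle$. The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. The symbols $\widetilde O$ and $\widetilde\Theta$ suppress powers of $\log n$.

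## 2 Literature Review

**Lower bounds for adaptive designs.** Lattimore and Szepesvári (2020, Exercise 20.2) observe that adaptive sampling can inflate the normalized error of a sum of $D$ coefficients by $\sqrt D$. Our two-batch design is a variant of this idea. Khamaru et al. (2021) give lower bounds for all estimators in linear regression. Lattimore (2023) treats kernels in continuous time, and Hu and Simchi-Levi (2026) treat them in discrete time. All of these constructions choose the covariates exactly.

**Limited adaptivity.** The closest upper bound that we know is due to Lin et al. (2023). In their linear model, a few coordinates are adaptive and the rest are i.i.d. They show that least squares pays only for the adaptive coordinates, provided that the sample size exceeds roughly the square of the dimension. Our bound allows arbitrary families of query laws and needs no condition on the effective dimension.

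**Smoothed analysis.** Perturbing an adversary's choices goes back to Spielman and Teng (2004). Kannan et al. (2018) use Gaussian perturbations to control the smallest eigenvalue in linear bandits. Haghtalab et al. (2021) embed an adaptive sequence with bounded densities in a larger i.i.d. sample, which controls statistics that are monotone in the sample. The signed error in (1) is not monotone, and our examples show that bounded densities do not prevent polynomial inflation.

**Star numbers, sampling and coupling.** Our complexity measure adapts the star number of Hanneke and Yang (2015). The upper bound uses the soft local times of Popov and Teixeira (2015), sensitivity sampling (Langberg and Schulman, 2010), Maurey's empirical method, and subsampling in the style of Clarkson and Shor (1989). Brakensiek and Guruswami (2025) relate a similar star structure to sparsification of set systems. Our analysis of balls adapts Dudley's (1974) approximation of convex bodies. The step we believe to be new is to chain *conditional expectations* of the posterior error along nested Poisson completions of the data.

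## 3 Preliminaries

This section fixes the model and the notion of width.

**Kernel and surrogate model.** Let $\mathcal X\subseteq\mathbb R^d$ be closed. Throughout, a kernel is continuous and positive semidefinite with $k(x,x)\le1$. Write $k_x=k(\cdot,x)$ and
$$V_n=\lambda^2I+\sum_{i\le n}k_{x_i}\otimes k_{x_i}.$$
Then $\mu_n=V_n^{-1}\sum_iy_ik_{x_i}$ and $\sigma_n(x)=\lambda\|k_x\|_{V_n^{-1}}$. The maximal information gain $\gamma_n$ is the supremum of $\log\det(V_n/\lambda^2)$ over $\mathcal X^n$.

**Assumption 1.** We have $\|f\|_{\mathcal H_k}\le B$, and the noise law $Q$ satisfies $\int e^{t\epsilon}\,dQ(\epsilon)\le e^{t^2R^2/2}$ for all real $t$.

**Randomized designs.** Let $\mathcal P$ be a family of Borel probability measures on $\mathcal X$.

**Definition 1.** In round $i$ of a *$\mathcal P$-design*, the learner chooses $P_i\in\mathcal P$ measurably from its past observations and an independent seed. Given the past, $(x_i,\epsilon_i)$ has law $P_i\otimes Q$. The learner then observes $x_i$ and $y_i=f(x_i)+\epsilon_i$.

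The family of all point masses gives the usual online designs.

**The minimax width.** Let $\rho_n^*(\delta;k,\mathcal P)$ be the infimum of all $\rho$ such that (1) holds with probability at least $1-\delta$ for every fixed $x_0$, every $(f,Q)$ satisfying Assumption 1, and every $\mathcal P$-design. A lower bound on this quantity also applies to intervals that must hold at all points simultaneously. Self-normalized concentration (Abbasi-Yadkori, 2013) gives
$$\rho_n^*(\delta;k,\mathcal P)\le B+\frac R\lambda\sqrt{\gamma_n+2\log(1/\delta)}.\tag{2}$$

We always take $\delta\le1/2$. Let $N_{\rm TV}$ be the smallest size of a subset of $\mathcal P$ that is a $\delta/(2n)$-net in total variation, and put
$$L=\log(2nN_{\rm TV}/\delta).$$

## 4 The Minimax Width of Randomized Designs

We first define the star number and compute it for perturbed queries. We then describe the hard design and state the matching lower and upper bounds.

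**The star number.**

**Definition 2.** The *star number* $\mathfrak s_n(\mathcal P)$ is the largest $D$ for which there are $P_1,\dots,P_D\in\mathcal P$ and disjoint Borel sets $A_1,\dots,A_D$ with
$$P_j(A_j)\ge\frac Dn,\qquad\sum_{l\ne j}P_l(A_j)\le P_j(A_j)\qquad\text{for all }j\in[D].\tag{3}$$

Always $1\le\mathfrak s_n(\mathcal P)\le n$. For a random vector $\zeta$, let $\mathcal P_{\zeta,\eta}$ consist of the laws of $u+\eta\zeta$ on $\mathcal X=\mathbb R^d$, for $u\in[0,1]^d$.

**Proposition 1.** *Let $n^{-1/d}\le\eta\le1$. The following hold with constants depending only on $d$.*

1. *If $\zeta\sim\mathcal N(0,I_d)$, then $c\eta^{-d}\le\mathfrak s_n(\mathcal P_{\zeta,\eta})\le C\eta^{-d}(\log2n)^{d/2}$.*
2. *If $\zeta$ is uniform on $[-1,0]^d$, then $\mathfrak s_n(\mathcal P_{\zeta,\eta})\asymp\eta^{-d}(n\eta^d)^{(d-1)/(2d-1)}$.*
3. *If $\zeta$ is uniform on $\mathbb B$, then $\mathfrak s_n(\mathcal P_{\zeta,\eta})\asymp\eta^{-d}(n\eta^d)^{(d-1)/(2d)}$.*

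*In all three cases, $L\le C\log(2n/\delta)$.*

Appendix B contains the proof. The polynomial growth comes from the edge of the support. Many overlapping cubes can each keep an exposed corner, and many overlapping balls can each keep an exposed cap.

**Data generation.** Take laws $P_1,\dots,P_{2D}\in\mathcal P$ with $2D\le n$, and functions $\psi_1,\dots,\psi_D:\mathcal X\to[0,1]$. Let $m=\lfloor n/(2D)\rfloor$. The hard design has two batches.

1. Split the first $n-mD$ rounds as evenly as possible among $P_1,\dots,P_D$. Let $S_j$ be the sum of $\psi_j(x_i)y_i$ over the rounds assigned to $P_j$.
2. For each $j\in[D]$, spend $m$ more rounds on $P_j$ if $S_j<0$, and on $P_{D+j}$ otherwise.

The $\psi_j$ will be bumps on the regions of a star and will also serve as features of the kernel. The second batch dilutes negative noise and leaves positive noise in place.

**Theorem 1 (Lower bound).** *There are $c,D_0>0$, depending only on $\lambda$, with the following property. Suppose that $x_0$ is not an atom of any $P\in\mathcal P$, and let $D$ be an integer with $D_0\le D\le c\,\mathfrak s_n(\mathcal P)$. Then there are a kernel of rank $D$ and a two-batch $\mathcal P$-design such that, for $f=0$ and $\mathcal N(0,R^2)$ noise,*
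$$\frac{|f(x_0)-\mu_n(x_0)|}{\sigma_n(x_0)}\ge cR\sqrt D$$
*with probability at least $3/4$.*

**Theorem 2 (Upper bound).** *For every family $\mathcal P$ and every kernel,*
$$\rho_n^*(\delta;k,\mathcal P)\le B+CRL^5\sqrt{\mathfrak s_n(\mathcal P)},$$
*where $C$ depends only on $\lambda$.*

Together with (2), these results determine the worst-case width.

**Corollary 1 (Minimax width).** *Suppose that some point is not an atom of any $P\in\mathcal P$. Let $M=\min\{\gamma,\mathfrak s_n(\mathcal P)\}$, and assume $M\ge CL$. Then*
$$c\sqrt{M/L}\le\sup_{k:\,\gamma_n\le\gamma}\rho_n^*(\delta;k,\mathcal P)\le CL^5\sqrt M,$$
*with constants depending only on $B,R,\lambda$.*

Proposition 1 now yields the table in Section 1. It also covers shrinking perturbations: up to logarithms, the $\sqrt{\gamma_n}$ lower bound can survive Gaussian perturbation exactly when $\eta\lesssim\gamma_n^{-1/d}$. The upper bounds remain valid if the queries are clipped to a box, because the clipping map can be absorbed into the kernel. In particular they apply, after rescaling, to the kernel of Hu and Simchi-Levi.

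The kernel in Theorem 1 depends on $n$. For uniform perturbations, a single kernel gives polynomial inflation at all large sample sizes.

**Theorem 3 (A fixed kernel).** *Fix $d\ge2$, $\eta\in(0,1]$ and $s>1/2$. Let $\zeta$ be uniform on the cube, with $\beta=d/(d-1)$, or on the ball, with $\beta=(d+1)/(d-1)$. There is a compactly supported kernel, independent of $n$, such that for all large $n$,*
$$\gamma_n\asymp n^{1/(2s)},\qquad\rho_n^*(\delta;k,\mathcal P_{\zeta,\eta})\ge cR\,n^{1/(4s+2\beta)}.$$
*The constants depend only on $d,s,\lambda$.*

For fixed $\eta$ we have $\mathfrak s_n\asymp n^{1/(1+\beta)}$. So as $s\downarrow1/2$, the exponent in Theorem 3 approaches the largest one that Theorem 2 allows.

Theorem 2 also applies to forced exploration. Suppose that $P_0\le P\le\kappa P_0$ for all $P\in\mathcal P$ and some measure $P_0$. Then (3) gives $(D-1)P_0(A_j)\le\kappa P_0(A_j)$ with $P_0(A_j)>0$, so $\mathfrak s_n\le\kappa+1$. For example, take i.i.d. contexts and $K$ actions, and let the learner switch adaptively among polynomially many $\varepsilon$-greedy policies. The width is then $\widetilde O(\sqrt{K/\varepsilon})$ for every kernel, without propensity weighting.

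## 5 Discussion

Adaptivity inflates GP intervals to the extent that the learner can raise the sampling intensity on many regions separately. The star number counts these regions, and the information gain limits how many of them the kernel can resolve. Up to logarithms, the smaller of the two determines the worst case.

Some questions remain open. We have not optimized the power of $L$, and the characterization is informative only when $\log N_{\rm TV}$ is small. For a fixed kernel with $\gamma_n\asymp n^{1/(2s)}$ at all sample sizes, our results place the worst exponent under uniform perturbation between $1/(4s+2\beta)$ and $\min\{1/(4s),1/(2+2\beta)\}$. Finally, our lower bounds use specially built kernels and concern the posterior mean. We do not know whether Matérn kernels show polynomial inflation under uniform perturbation.

## A Mathematical Tools

**Lemma 1 (Popov and Teixeira, 2015, Proposition 4.1).** *Let $\nu$ be a Radon measure on a locally compact Polish space $\mathcal Z$, and let $q$ be a probability density for $\nu$. Let $\Pi$ be a Poisson process on $\mathcal Z\times\mathbb R_+$ with intensity $\nu\otimes dv$. The minimum $\xi$ of $v/q(z)$ over $(z,v)\in\Pi$ is almost surely attained at a unique point $(\hat z,\hat v)$, and $(\hat z,\xi)$ has law $q\nu\otimes\mathrm{Exp}(1)$. The other points, shifted to $(z,v-\xi q(z))$, form a copy of $\Pi$ independent of $(\hat z,\xi)$.*

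**Lemma 2 (Loomis and Whitney, 1949).** *For a Borel set $E\subset\mathbb R^d$ with $d\ge2$, we have $\operatorname{vol}(E)^{d-1}\le\prod_{i=1}^d\operatorname{vol}_{d-1}(\pi_iE)$, where $\pi_i$ deletes the $i$th coordinate.*

The next lemma is a standard matrix Chernoff bound. The dimension is removed as in Minsker (2017).

**Lemma 3.** *For every $\mathcal P$-design and $t\ge2$, with probability at least $1-ne^{-t}$,*
$$\sum_{i\le n}\int k_x\otimes k_x\,dP_i(x)\preceq2\sum_{i\le n}k_{x_i}\otimes k_{x_i}+2tI.$$

*Proof.* Compress all operators to a finite-dimensional subspace. Let $X_i$ be the compression of $k_{x_i}\otimes k_{x_i}$, let $\bar X_i$ be its mean given the past, and put $Y=\sum_i(\bar X_i/2-X_i)$. Since $0\preceq X_i\preceq I$, we have $\log\mathbb E_{i-1}e^{-X_i}\preceq-\bar X_i/2$.

Lieb's theorem gives $\mathbb E\operatorname{tr}e^{H+Z}\le\operatorname{tr}\exp(H+\log\mathbb Ee^Z)$ for fixed symmetric $H$ (Tropp, 2012, Corollary 3.3). Iterating yields $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}I$, and hence
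$$\mathbb E\operatorname{tr}(e^Y-I-Y)\le-\mathbb E\operatorname{tr}Y\le n/2.$$
The function $e^y-1-y$ is nonnegative, and it is at least $e^t/2$ for $y\ge t$. Thus $\mathbb P(\lambda_{\max}(Y)>t)\le ne^{-t}$. Let the subspaces increase to a dense subspace of the separable space $\mathcal H_k$. ∎

## B Star Numbers of the Perturbation Families

Constants in this appendix depend only on $d$. Let $K=[-1,0]^d$ with $b=d$, or $K=\mathbb B$ with $b=d+1$.

**Lemma 4.** *Let $d\ge2$. For each $l\ge0$ and $t=2^{-l}$, there are $\asymp t^{1-d}$ centers $u_{l,j}\in[-\frac12,\frac12]^d$ and open sets $O_{l,j}\subseteq u_{l,j}+K$ of volume $\asymp t^b$. The set $O_{l,j}$ does not meet $u_{l,j'}+K$ for $j'\ne j$. The sets $O_{l,j}$ are pairwise disjoint over all $l$ and $j$.*

*Proof.* For the cube, take the points $u\in t\mathbb Z^d\cap[-\frac12,\frac12]^d$ with coordinate sum zero, and set $O=u+(-t,-t/2)^d$. If $O$ meets $u'+K$, then $u'\ge u$ coordinatewise, so $u'=u$. The coordinate sums on $O$ lie in $(-dt,-dt/2)$, which separates the levels.

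For the ball, let $v$ range over a maximal $t$-separated subset of the unit sphere. Put $u=v/4$ and
$$O=\Big\{\varrho w:\ \|w\|=1,\ \|w-v\|<\tfrac t4,\ \varrho>1,\ \tfrac{t^2}{32}<1-(\varrho-\tfrac14)^2<\tfrac{t^2}8\Big\}.$$
This set has volume $\asymp t^{d+1}$, and $\varrho<5/4$ on it. For every unit vector $v'$,
$$\|\varrho w-v'/4\|^2=(\varrho-\tfrac14)^2+\varrho\|w-v'\|^2/4.$$
For $v'=v$, this is less than $1-t^2/32+5t^2/256<1$. For any other center, it exceeds $1-t^2/8+9t^2/64>1$. The ranges of $\varrho$ separate the levels. ∎

**Lemma 5.** *Let $U\subset\frac14\mathbb B$ be finite and let $t\in(0,1]$. There is $U'\subseteq U$ with $|U'|\le Ct^{1-d}$ and $\operatorname{vol}((U+\mathbb B)\setminus(U'+\mathbb B))\le Ct^2$.*

*Proof.* Let $3/8\le\varrho\le\varrho'\le2$ and $\kappa=(\varrho'-\frac14)/(\varrho-\frac14)$. If $\|u\|\le1/4$, then $u+\varrho'\mathbb B\subseteq\kappa(u+\varrho\mathbb B)$. Hence every $W\subseteq U$ satisfies
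$$\operatorname{vol}(W+\varrho'\mathbb B)-\operatorname{vol}(W+\varrho\mathbb B)\le C(\varrho'-\varrho).\tag{4}$$

Consider the pairs $(x,u)$ with $x\in\partial(U+\mathbb B)$, $u\in U$ and $\|x-u\|=1$. Each midpoint $y=(x+u)/2$ is at distance exactly $1/2$ from $U$. Choose a maximal family of pairs with $t$-separated midpoints, and let $U'$ be the set of their centers. The open balls of radius $t/8$ around these midpoints are disjoint. By (4) they lie in a shell of volume at most $Ct$, so $|U'|\le Ct^{1-d}$.

Given any pair $(x,u)$, take a chosen pair $(x',u')$ with $\|y-y'\|\le t$. Then
$$\|x-u'\|^2+\|x'-u\|^2-2=2\langle x-x',u-u'\rangle\le2\|y-y'\|^2\le2t^2.$$
Since $\|x'-u\|\ge1$, we get $\|x-u'\|\le1+t^2$. So $U'+(1+t^2)\mathbb B$ contains the boundary of $U+\mathbb B$. It is star-shaped about the origin, so it contains all of $U+\mathbb B$. Now apply (4) to $U'$. ∎

*Proof of Proposition 1.* The laws centered at $u$ and $u'$ are within total variation distance $C\|u-u'\|/\eta$. Since $\eta^{-d}\le n$, this gives the bound on $L$.

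*Gaussian perturbations.* Put the centers on a grid of spacing $C\eta$, and let $A_j$ be the grid cell centered at $u_j$. For large $C$ we have $P_j(A_j)\ge1/2$, and translation invariance gives $\sum_{l\ne j}P_l(A_j)\le1-P_j(A_j)$. Keeping at most $n/2$ centers, and recalling that $\mathfrak s_n\ge1$, proves the lower bound.

Conversely, take a family satisfying (3), and suppose that $\|u_l-u_j\|\le\eta/\sqrt{\log2n}$. The Gaussian tail bound gives $dP_l/dP_j\ge e^{-3}$ outside a set of $P_j$-measure $1/(2n)$. Therefore $P_l(A_j)\ge e^{-3}P_j(A_j)/2$. By (3), each center has at most $2e^3$ such neighbors. Covering $[0,1]^d$ by cells of this diameter proves the upper bound.

*Uniform perturbations, lower bounds.* For $d=1$, use disjoint intervals. For $d\ge2$, scale one level of Lemma 4 by $\eta$, and place $\asymp\eta^{-d}$ copies on a grid of spacing $3\eta$. This gives $\asymp\eta^{-d}t^{1-d}$ laws, each putting mass $\asymp t^b$ on a set that no other law reaches.

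Choose a dyadic $t\asymp(n\eta^d)^{-1/(b+d-1)}$ with $t\le1$, so that $nt^b\asymp\eta^{-d}t^{1-d}$. A small constant fraction of the laws then satisfies (3). Hence $\mathfrak s_n\ge c\eta^{-d}(n\eta^d)^{(d-1)/(b+d-1)}$.

*Uniform perturbations, upper bounds.* Take a family satisfying (3), and write $K_j=u_j+\eta K$. Let $E_j$ be the set of points of $K_j$ that lie in at most one other $K_l$. The second condition in (3) shows that $E_j$ contains at least half of $A_j\cap K_j$ by volume. The first condition then gives
$$\operatorname{vol}(E_j)\ge c\eta^dD/n.\tag{5}$$

For the cube, fix an axis-parallel line. Each cube that meets it does so in an interval of length $\eta$. If five such intervals have left endpoints within $\eta$ of one another, every point of the middle one lies in two others. So the line meets at most $8/\eta$ of the sets $E_j$. This settles $d=1$, for the ball as well. For $d\ge2$, it gives $\sum_j\operatorname{vol}_{d-1}(\pi_iE_j)\le C/\eta$ for each $i$. By (5), Lemma 2 and the AM–GM inequality,
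$$D(\eta^dD/n)^{(d-1)/d}\le C\sum_j\operatorname{vol}(E_j)^{(d-1)/d}\le C/\eta.$$
This rearranges to the claimed bound.

For the ball, divide the centers into at most $C\eta^{-d}$ groups, each contained in a ball of radius $\eta/4$. In each group, remove the centers selected by the rescaled Lemma 5. Apply the lemma once more to the remaining centers, and remove the second selection too.

If $j$ has not been removed, every point of $K_j$ outside the two difference sets of Lemma 5 lies in two removed balls. So $E_j$ is contained in these two sets, whose total volume is at most $C\eta^dt^2$. No point belongs to more than two of the $E_j$. Summing (5) over the remaining indices in all groups gives
$$(D-C\eta^{-d}t^{1-d})\,\eta^dD/n\le Ct^2.$$
Take $t=(n\eta^d)^{-1/(2d)}$ and $D_*=\eta^{-d}t^{1-d}$. The inequality becomes $(D-CD_*)D\le CD_*^2$, so $D\le CD_*$. ∎

## C Proof of the Lower Bounds

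### C.1 The bias of the two-batch design

**Lemma 6.** *For each $a\ge1$ there are $\theta,c,D_0>0$, depending only on $a$ and $\lambda$, with the following property. Suppose that $D_0\le D\le n/2$ and*
$$\frac1a\le\frac nDP_j\psi_j^2\le a\quad(j\in[D]),\qquad\frac nD\sum_{j\in[D]}\ \sum_{l\in[2D]\setminus\{j\}}P_l\psi_j^2\le\theta D.$$
*Run the design of Section 4 with $f=0$ and $\mathcal N(0,R^2)$ noise, and set*
$$X_j=\frac{\sum_{i\le n}\psi_j(x_i)y_i}{\lambda^2+\sum_{i\le n}\psi_j(x_i)^2}.$$
*Then $\sum_jX_j\ge cRD$ with probability at least $0.9$.*

*Proof.* We have $n/(4D)\le m\le n/(2D)$. Each index in $[D]$ receives between $m$ and $3m$ rounds of the first batch. No index receives more than $4m\le2n/D$ rounds in total.

Define $X_j^0$ like $X_j$, but using only the rounds assigned to index $j$. These variables are independent, and $\mathbb E(X_j^0)^2\le2aR^2/\lambda^4$. Let $N$ be the sum of $\psi_j^2$ over the first-batch rounds of index $j$. Let $N'$ be an independent sum of $\psi_j^2$ over $m$ draws from $P_j$. Given $N$, we have $S_j\sim\mathcal N(0,R^2N)$, and the second-batch noise is centered. Therefore
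$$\mathbb EX_j^0=\frac R{\sqrt{2\pi}}\,\mathbb E\Big[\sqrt N\Big(\frac1{\lambda^2+N}-\frac1{\lambda^2+N+N'}\Big)\Big].$$
Both $N$ and $N'$ have mean in $[1/(4a),2a]$ and variance at most their mean. By the Paley–Zygmund and Markov inequalities, each lies in a fixed compact subinterval of $(0,\infty)$ with probability bounded below. Hence $\mathbb EX_j^0\ge3cR$ for some $c>0$. For large $D_0$, Chebyshev's inequality gives $\sum_jX_j^0\ge2cRD$ with probability at least $0.95$.

Let $U_j$ and $M_j$ be the sums of $\psi_j(x_i)y_i$ and $\psi_j(x_i)^2$ over the rounds not assigned to $j$. Then $U_j$ is a sum of martingale differences with $\mathbb EU_j^2=R^2\mathbb EM_j$. The hypothesis gives $\sum_j\mathbb EM_j\le2\theta D$. Moreover,
$$|X_j-X_j^0|\le\frac{|U_j|+|X_j^0|M_j}{\lambda^2+M_j}\le\frac{|U_j|}{\lambda^2}+\frac{|X_j^0|\sqrt{M_j}}\lambda.$$
By Cauchy–Schwarz, $\mathbb E\sum_j|X_j-X_j^0|\le CRD\sqrt\theta$. For small $\theta$, this sum is at most $cRD$ with probability at least $0.95$. ∎

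### C.2 Proofs of the lower-bound theorems

*Proof of Theorem 1.* Take a family satisfying (3) of size $\mathfrak s=\mathfrak s_n(\mathcal P)$. Choose compact sets $F_j\subseteq A_j\setminus\{x_0\}$ with $P_j(F_j)\ge P_j(A_j)/2$, and let $F_0=\{x_0\}$. Put $\varphi_j=(1-\operatorname{dist}(\cdot,F_j)/t)_+$. For small enough $t$, these functions have disjoint supports, and for all $j\ge1$,
$$\sum_{l\ne j}P_l\varphi_j^2\le4P_j\varphi_j^2,\qquad P_j(\operatorname{supp}\varphi_0)\le\frac1{10n}.$$

Set $\psi_j=\varphi_j\sqrt{D/(nP_j\varphi_j^2)}$. If $2D\le\mathfrak s$, then $\psi_j\le1$, and $(n/D)P_j\psi_j^2=1$. For a uniformly random set $I$ of $2D$ indices,
$$\mathbb E\sum_{j,l\in I,\ j\ne l}\frac nDP_l\psi_j^2\le\Big(\frac{2D}{\mathfrak s}\Big)^24\mathfrak s=\frac{16D^2}{\mathfrak s}.$$
If $D\le\theta\mathfrak s/16$, some $I$ therefore meets the conditions of Lemma 6 with $a=1$. Relabel it as $[2D]$.

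Define $k(x,x')=\langle\phi(x),\phi(x')\rangle$, where
$$\phi(x)=\sum_{j\le D}\psi_j(x)\mathbf e_j+\varphi_0(x)D^{-1/2}\mathbf 1\in\mathbb R^D.$$
This kernel is continuous, has rank $D$, and satisfies $k(x,x)\le1$. With probability at least $0.9$, no query falls in $\operatorname{supp}\varphi_0$. In that case $V_n$ is diagonal, so $\mu_n(x_0)=D^{-1/2}\sum_jX_j$. Since $0<\sigma_n(x_0)\le1$, Lemma 6 completes the proof. ∎

*Proof of Theorem 3.* Scale the configuration of Lemma 4 by $\eta$ and center it in $[0,1]^d$. At each level $l$ with at least two centers, keep $2D_l$ of them, where $D_l\asymp2^{l(d-1)}$. For $j\in[D_l]$, let $\varphi_{l,j}$ be a continuous $[0,1]$-valued function that is supported in $O_{l,j}$ and equals one on half of its volume. The corresponding law satisfies $P_{l,j}\varphi_{l,j}^2\asymp D_l^{-\beta}$.

Assign to each large $n$ a level $l(n)$ with $D_{l(n)}^{2s+\beta}\asymp n$. Each level is assigned to finitely many $n$. Some open subset of $[0,1]^d$ avoids all the $O_{l,j}$. In it, choose points $z_l$ and continuous $[0,1]$-valued bumps $\varphi_{l,0}$ with disjoint supports and $\varphi_{l,0}(z_l)=1$. Make each support so small that $n$ perturbed queries hit it with probability at most $0.1$ whenever $l(n)=l$.

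Use the feature map $\phi=\bigoplus_l\phi_l$, where
$$\phi_l(x)=D_l^{1/2-s}\Big(\sum_{j\le D_l}\varphi_{l,j}(x)\mathbf e_j+\varphi_{l,0}(x)D_l^{-1/2}\mathbf 1\Big)\in\mathbb R^{D_l}.$$
At most one bump is nonzero at any point. Hence $k(x,x)\le1$ and $V_n$ is block diagonal. The kernel is continuous because $\sup_x\|\phi_l(x)\|\to0$.

Applying the AM–GM inequality in each block gives
$$\gamma_n\le\sum_lD_l\log(1+nD_l^{-2s}/\lambda^2)\le Cn^{1/(2s)}.$$
For the reverse bound, take a level with $D_l\asymp n^{1/(2s)}$, and place $\lfloor n/D_l\rfloor$ points at a maximum of each $\varphi_{l,j}$.

Finally, let $l=l(n)$ and $\psi_j=D_l^{1/2-s}\varphi_{l,j}$. Then $(n/D_l)P_{l,j}\psi_j^2\asymp1$, and all the cross terms in Lemma 6 vanish. If no query hits $\operatorname{supp}\varphi_{l,0}$, then
$$\mu_n(z_l)=D_l^{-s}\sum_jX_j,\qquad0<\sigma_n(z_l)\le D_l^{1/2-s}.$$
So with probability at least $0.8$, the normalized error at $z_l$ is at least $cR\sqrt{D_l}\asymp Rn^{1/(4s+2\beta)}$. ∎

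## D Proof of the Upper Bound

Constants in this appendix depend only on $\lambda$. Replacing each $P_i$ by its nearest net element changes the law of the data by at most $\delta/2$ in total variation. Passing to a subfamily does not increase the star number. We may therefore assume that $|\mathcal P|=N_{\rm TV}<\infty$ and aim for failure probability $\delta/2$. We also condition on the learner's seed.

Let $\nu=\sum_{P\in\mathcal P}P$. All integrals are with respect to $\nu$, and $p,p_i$ denote the densities of $P,P_i$. Write
$$\mathfrak s=\mathfrak s_n(\mathcal P),\qquad\bar p=\sum_{i\le n}p_i,\qquad\Sigma_h=\int h(x)\,k_x\otimes k_x.$$
Note that $\Sigma_h\preceq(\int h)I$ for $h\ge0$.

The proof has two parts. First, the star number shows that all but a few rounds are governed by a cumulative intensity with sparse approximations. Second, we complete the data to Poisson samples whose intensities are these approximations. Each such sample is an offline design, and averaging over the added points keeps the chaining increments small.

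### D.1 Sensitivities and reference functions

Let $\mathcal D=\{2^l/n:l=0,1,\dots\}$.

**Lemma 7.** *For any $P_1,\dots,P_n\in\mathcal P$, there are $\tau_i\in\mathcal D\cap(0,2)$ such that $P_i(p_i>\tau_i\bar p)\le\tau_i$ and $\sum_i\tau_i\le m_0:=\lceil C\mathfrak sL\rceil$.*

*Proof.* Let $\tau_i$ be the least element of $\mathcal D$ with $P_i(p_i>\tau_i\bar p)\le\tau_i$. Since $p_i\le\bar p$, we have $\tau_i<2$. There are at most $CL$ possible values. It therefore suffices to show that $\tau|I|\le32\mathfrak s$ for each $\tau$, where $I=\{i:\tau_i=\tau\}$.

We may assume $\tau|I|\ge16$, which implies $\tau/2\in\mathcal D$. By minimality, the set $H_i=\{p_i>\tau\bar p/2\}$ satisfies $P_i(H_i)>\tau/2$ for $i\in I$. Choose a uniformly random $I'\subseteq I$ of size $D=\lceil\tau|I|/16\rceil\le\tau|I|/8$. For $i\in I'$, put
$$A_i=\Big\{x\in H_i:\sum_{l\in I'\setminus\{i\}}p_l(x)<p_i(x)\Big\}.$$
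These sets are disjoint and satisfy the second condition in (3).

Given $i\in I'$, any other index is selected with probability at most $\tau/8$. By Markov's inequality, each $x\in H_i$ lies outside $A_i$ with probability at most $1/4$. A second application gives $P_i(A_i)\ge P_i(H_i)/2>\tau/4\ge D/n$ with probability at least $1/2$. So for some $I'$, at least $D/2$ indices satisfy both conditions in (3). Hence $\mathfrak s\ge D/2\ge\tau|I|/32$. ∎

For a function $r\ge0$ and $P\in\mathcal P$, let $\tau_{r,P}$ be the least minimizer of $\tau+P(p>\tau r)$ over $\mathcal D$. Put $A_{r,P}=\{p\le\tau_{r,P}\,r\}$. We say that $r$ *fits* $P_1,\dots,P_n$ if
$$\int(r-10\bar p)_+\le1,\qquad\sum_{i\le n}\big[\tau_{r,P_i}+P_i(A_{r,P_i}^c)\big]\le8m_0.\tag{6}$$

**Lemma 8.** *There is a deterministic class $\mathcal R$ with $\log|\mathcal R|\le C\mathfrak sL^3$ such that every sequence in $\mathcal P^n$ is fitted by some $r\in\mathcal R$.*

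*Proof.* Fix a sequence, and take $\tau_i$ from Lemma 7. Let $Y$ equal $m_0p_i/\tau_i$ with probability $\tau_i/m_0$, and zero with the remaining probability. Let $\hat p$ be the average of $160m_0$ independent copies of $Y$. Since $\mathbb E\hat p=\bar p$, we have $\mathbb P(\hat p(x)>10\bar p(x))\le0.1$ at every $x$.

Put $p^\circ=\sum_ip_i1\{p_i\le\tau_i\bar p\}$ and $\mathcal X_0=\{p^\circ\ge\bar p/2\}$. Then
$$\int_{\mathcal X_0^c}\bar p\le2\int(\bar p-p^\circ)\le2m_0.$$
Inserting the same indicators into $Y$ gives a smaller variable with mean $p^\circ$ and variance at most $m_0\bar p^2$. By Chebyshev's inequality, $\mathbb P(\hat p(x)<\bar p(x)/4)\le0.1$ for $x\in\mathcal X_0$.

Let $r$ be the pointwise median of an odd number $T$ of independent copies of $\hat p$. For $r$, both pointwise failure probabilities are at most $0.6^T$. Also $r\le m_0n\bar p$ always. Therefore
$$\mathbb E\Big[\int(r-10\bar p)_++\int_{\mathcal X_0\cap\{r<\bar p/4\}}\bar p\Big]\le0.6^T(m_0n^2+n),$$
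which is at most one for some $T\le CL$. Fix a realization for which the bracket is at most one. Then
$$\sum_i\big[4\tau_i+P_i(p_i>4\tau_ir)\big]\le4m_0+m_0+\int_{\{r<\bar p/4\}}\bar p\le8m_0.$$
Since $4\tau_i\in\mathcal D$, this proves (6).

The function $r$ is specified by $160m_0T$ choices from $\{0\}\cup(\mathcal P\times(\mathcal D\cap(0,2)))$. Let $\mathcal R$ consist of all functions obtained in this way. ∎

### D.2 Nested approximations

**Lemma 9.** *Let $r\ge0$, $m\ge1$ and $\Omega\ge\max\{2,n,m,\int r\}$. Let $\mathcal Q$ be a finite set of functions with $0\le q\le r$, and put $J=\lceil\log_2(5\Omega^4)\rceil$. There are classes $\mathcal C_0,\dots,\mathcal C_J$ of functions between $0$ and $3mr$, with*
$$\log|\mathcal C_j|\le C4^jm\log\Omega\,\log(1+|\mathcal Q|),$$
*that have the following property. Let $G=\sum_qa_qq$ with $a_q\ge0$ and $\sum_qa_q\le m$, and let $x_1,\dots,x_n\in\mathcal X$. Then there are $g_0\ge\dots\ge g_J$, with $g_j\in\mathcal C_j$, such that*

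1. *$g_J(x_i)\ge G(x_i)$ for all $i$, and $\int|g_J-G|\le\Omega^{-2}$;*
2. *$\int\big(g_{j-1}-g_j-2^{2-j}(G+r)\big)_+\le2^{-J}$ for $j\in[J]$.*

*Proof.* Let $Y$ equal $mq$ with probability $a_q/m$, and zero otherwise. Then $0\le Y\le mr$ and $\mathbb EY=G$. Let $\hat G_j$ be the average of $N_j=\lceil C4^jm\log\Omega\rceil$ independent copies, and put $\varepsilon_j=2^{-j-1}$. At every point, Bernstein's inequality gives
$$\mathbb P\big(|\hat G_j-G|>\varepsilon_j(G+r)\big)\le2\exp\big(-N_j\varepsilon_j^2/(2m)\big).$$
Let $H$ be the set of points at which this deviation occurs for some $j\le J$. For large $C$, the quantity $|\{i:x_i\in H\}|+2^J\cdot3m\int_Hr$ has expectation less than one. Fix a realization for which it is less than one.

Define
$$g_j=\min_{l\le j}\frac{\hat G_l+\varepsilon_lr}{1-\varepsilon_l}.$$
Everywhere $0\le g_j\le3mr$ and $0\le G\le mr$. Outside $H$ we have $G\le g_j\le G+2^{1-j}(G+r)$. This gives the second conclusion and the inequality at the points $x_i$. Since $\int(G+r)\le2\Omega^2$, it also gives $\int|g_J-G|\le5\Omega^22^{-J}\le\Omega^{-2}$.

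Finally, $g_j$ is specified by $\sum_{l\le j}N_l$ elements of $\mathcal Q\cup\{0\}$. Let $\mathcal C_j$ consist of all such functions. ∎

### D.3 The effect of adding Poisson points

For a finite multiset $\omega$ of pairs $(x,\epsilon)$, define
$$V(\omega)=\lambda^2I+\sum_\omega k_x\otimes k_x,\qquad S(\omega)=\sum_\omega\epsilon k_x,\qquad\mathcal E(\omega)=\langle k_{x_0},V(\omega)^{-1}S(\omega)\rangle.$$
For integrable $h\ge0$, let $\omega^h$ be an independent Poisson process with intensity $h\nu\otimes Q$. Let $W_h=\sum_{\omega^h}k_x\otimes k_x$, and put
$$u_h(\omega)=\big(V(\omega)^{-1}-\mathbb E(V(\omega)+W_h)^{-1}\big)k_{x_0},\qquad u_\infty(\omega)=V(\omega)^{-1}k_{x_0}.$$
The expectation is over $\omega^h$ only. The added noise values are centered and independent of the added locations, so
$$\mathcal E(\omega)-\mathbb E\,\mathcal E(\omega\cup\omega^h)=\langle u_h(\omega),S(\omega)\rangle.\tag{7}$$

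**Lemma 10.** *Suppose that $\omega$ contains the data. Then $\|u_\infty(\omega)\|_{V(\omega)}\le\sigma_n(x_0)/\lambda$. If also $\Sigma_h\preceq\varepsilon V_n$, then $\|u_h(\omega)\|_{V(\omega)}\le\varepsilon\,\sigma_n(x_0)/\lambda$.*

*Proof.* Write $V=V(\omega)\succeq V_n$. The first claim is $\|k_{x_0}\|_{V^{-1}}\le\|k_{x_0}\|_{V_n^{-1}}$. For the second, take expectations in
$$V^{-1}-V^{-1}W_hV^{-1}\preceq(V+W_h)^{-1}\preceq V^{-1}.$$
Since $\mathbb EW_h=\Sigma_h$, we obtain
$$0\preceq V^{1/2}\big(V^{-1}-\mathbb E(V+W_h)^{-1}\big)V^{1/2}\preceq V^{-1/2}\Sigma_hV^{-1/2}\preceq\varepsilon I.$$
Apply this operator to $V^{-1/2}k_{x_0}$. ∎

Define $Z_h(\omega)=\langle u_h(\omega),S(\omega)\rangle/\|u_h(\omega)\|_{V(\omega)}$, with $0/0=0$. This is a linear combination of the noise values in $\omega$. Its coefficients depend only on the locations, and their squares sum to at most one. Consequently $Z_h(\omega)^2\le\sum_\omega\epsilon^2$. Moreover, $Z_h(\omega)$ is $R$-sub-Gaussian whenever the noise values are i.i.d. with law $Q$ given the locations.

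### D.4 A probability bound for one reference function

Let $\xi_1,\dots,\xi_n$ be i.i.d. standard exponential variables, independent of the data. Call round $i$ *$r$-regular* if $x_i\in A_{r,P_i}$. Let $\mathcal A$ be the event that
$$\Sigma_{\bar p}\preceq CLV_n,\qquad\max_i\xi_i\le CL,\qquad\sum_i\epsilon_i^2\le16R^2n/\delta,$$
and that, for every $r\in\mathcal R$, the number of rounds that are not $r$-regular is at most
$$2\sum_iP_i(A_{r,P_i}^c)+\log(16|\mathcal R|/\delta).$$

Each of these four requirements fails with probability at most $\delta/16$. The first three follow from Lemma 3, a union bound and Markov's inequality. For the last, the exponential of $\sum_i[1\{x_i\notin A_{r,P_i}\}-2P_i(A_{r,P_i}^c)]$ has mean at most one, and we take a union bound over $r$. Thus $\mathbb P(\mathcal A)\ge1-\delta/4$.

Let $\mathcal A_r$ be the event that $\mathcal A$ holds and $r$ fits the realized sequence $P_1,\dots,P_n$. Write $\mathcal E_n$ for the value of $\mathcal E$ on the data.

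**Lemma 11.** *For each $r\in\mathcal R$ and $t\ge1$,*
$$\mathbb P\Big(\mathcal A_r\cap\big\{|\mathcal E_n|>CRL^2(\sqrt t+L^3\sqrt{\mathfrak s})\,\sigma_n(x_0)\big\}\Big)\le e^{-t}.$$

*Proof.* The event depends only on the data and the $\xi_i$, so we may construct these in a way that depends on $r$. We may assume $\int r\le11n$, since otherwise $r$ fits no sequence.

*Step 1: a Poisson representation.* Take a Poisson process $\Pi$ on $\mathcal X\times(\{*\}\cup\mathcal P)\times\mathbb R\times\mathbb R_+$ with intensity $\nu\otimes\text{counting}\otimes Q\otimes dv$. We call the four coordinates the location, sheet, noise and height.

Generate the rounds by repeated use of Lemma 1. In round $i$, use the density $p_i1_{A_{r,P_i}}$ on sheet $*$, the density $p_i1_{A_{r,P_i}^c}$ on sheet $P_i$, and zero elsewhere. The resulting data and minima $\xi_i$ have the required joint law. Let $\mathcal G$ be the $\sigma$-field they generate, and put
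$$G=\sum_i\xi_i\,p_i1_{A_{r,P_i}}.$$
The regular observations are exactly the points on sheet $*$ of height at most $G(x)$. Given $\mathcal G$, the points above this graph form a Poisson process.

On a sheet $P$, points are taken in increasing order of $v/(p1_{A_{r,P}^c})(x)$. The irregular observations are therefore determined by $\Pi$ and the vector $\mathbf n=(n_P)$ of the numbers taken from each sheet. We consider only vectors with $n_P=0$ whenever $P(A_{r,P}^c)=0$.

For a fixed vector $\mathbf n$ and a fixed integrable $g\ge0$, let $\Pi(\mathbf n,g)$ consist of the first $n_P$ points of each sheet $P$, together with the points of sheet $*$ of height at most $g(x)$. This selection does not look at the noise. Hence $Z_h(\Pi(\mathbf n,g))$ is $R$-sub-Gaussian for every fixed $\mathbf n,g,h$.

*Step 2: the chain.* On $\mathcal A_r$, condition (6) gives
$$\sum_i\xi_i\tau_{r,P_i}\le m:=C\mathfrak sL^2,\qquad\sum_Pn_P\le m':=C\mathfrak sL^3,\qquad\Sigma_{G+r}\preceq CL^2V_n.$$
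For the last bound we used $G\le CL\bar p$ and $\Sigma_r\preceq10\Sigma_{\bar p}+I$.

Apply Lemma 9 with $\mathcal Q=\{p1_{A_{r,P}}/\tau_{r,P}:P\in\mathcal P\}$ and $\Omega=\max\{m,16n/\delta\}$. The classes $\mathcal C_j$ are deterministic, with $J\le CL$ and $\log|\mathcal C_j|\le C4^j\mathfrak sL^4$. On $\mathcal A_r$, take the first admissible chain $g_0\ge\dots\ge g_J$ in a fixed enumeration. This choice is $\mathcal G$-measurable.

Put $h_0=\infty$ and $h_j=g_{j-1}-g_j$. The second conclusion of Lemma 9 gives
$$\Sigma_{h_j}\preceq2^{2-j}\Sigma_{G+r}+2^{-J}I\preceq C2^{-j}L^2V_n\qquad(j\in[J]).\tag{8}$$

*Step 3: completing the data.* Form $\Pi'$ from sheet $*$ of $\Pi$ by replacing the points on or below the graph of $G$ with those of an independent Poisson process. Given $\mathcal G$, the process $\Pi'$ is Poisson on the whole sheet.

Let $\omega_j$ consist of the data together with the points of $\Pi'$ with heights in $(g_J(x),g_j(x)]$. Then $\omega_J$ is the data. Given $\mathcal G$ and $\omega_j$, the set $\omega_{j-1}$ is obtained by adding an independent Poisson process of intensity $h_j\nu\otimes Q$. Telescoping (7) gives, on $\mathcal A_r$,
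$$\mathcal E_n=\sum_{j=0}^J\mathbb E\big[\langle u_{h_j}(\omega_j),S(\omega_j)\rangle\mid\mathcal G\big].$$
By (8) and Lemma 10,
$$|\mathcal E_n|\le CL^2\sigma_n(x_0)\sum_{j=0}^J2^{-j}\,\mathbb E\big[|Z_{h_j}(\omega_j)|\mid\mathcal G\big].\tag{9}$$

*Step 4: comparison with offline samples.* For $j\ge1$, let $Z_j^*$ be the maximum of $|Z_{g-g'}(\Pi(\mathbf n,g'))|$ over $g\in\mathcal C_{j-1}$ and $g'\in\mathcal C_j$ with $g\ge g'$, and over $\mathbf n$ with $\sum_Pn_P\le m'$. Define $Z_0^*$ in the same way from $Z_\infty$ and $\mathcal C_0$.

There are at most $(1+|\mathcal P|)^{m'}$ such vectors $\mathbf n$. So $Z_j^*$ is a maximum over at most $\exp(C4^j\mathfrak sL^4)$ sub-Gaussian variables, and
$$\big(\mathbb E(Z_j^*)^t\big)^{1/t}\le CR\big(\sqrt t+2^jL^2\sqrt{\mathfrak s}\big).\tag{10}$$

Every regular observation has height at most $G(x_i)\le g_J(x_i)$. Therefore, if $\Pi'$ has no point between the graphs of $G$ and $g_J$, then $\omega_j=\Pi(\mathbf n,g_j)$ for all $j$, where $\mathbf n$ is the realized vector.

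The conditional probability that $\Pi'$ has such a point is at most $\int|g_J-G|\le\Omega^{-2}$. In addition,
$$\mathbb E\big[Z_{h_j}(\omega_j)^2\mid\mathcal G\big]\le\sum_i\epsilon_i^2+R^2\int g_0\le4R^2\Omega^2.$$
By Cauchy–Schwarz, on $\mathcal A_r$,
$$\mathbb E\big[|Z_{h_j}(\omega_j)|\mid\mathcal G\big]\le\mathbb E[Z_j^*\mid\mathcal G]+2R.$$

The sum in (9) is thus at most $\Xi=\sum_{j=0}^J2^{-j}(\mathbb E[Z_j^*\mid\mathcal G]+2R)$, which is defined on the whole probability space. By (10) and the inequalities of Jensen and Minkowski,
$$(\mathbb E\,\Xi^t)^{1/t}\le CR(\sqrt t+L^3\sqrt{\mathfrak s}).$$
By Markov's inequality, $\Xi$ exceeds $e$ times this bound with probability at most $e^{-t}$. ∎

### D.5 Proof of the upper-bound theorem

*Proof of Theorem 2.* By Lemma 8, $\mathcal A=\bigcup_{r\in\mathcal R}\mathcal A_r$. Apply Lemma 11 with $t=\log(4|\mathcal R|/\delta)\le C\mathfrak sL^3$, and take a union bound over $r$. With probability at least $1-\delta/2$,
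$$|\mathcal E_n|\le CRL^5\sqrt{\mathfrak s}\,\sigma_n(x_0).$$
It remains to note that
$$f(x_0)-\mu_n(x_0)=\lambda^2\langle k_{x_0},V_n^{-1}f\rangle-\mathcal E_n.$$
Since $V_n\succeq\lambda^2I$, the first term has absolute value at most $B\sigma_n(x_0)$. ∎

## E Proof of the Minimax Characterization

*Proof of Corollary 1.* The upper bound follows by taking the smaller of (2) and the bound in Theorem 2.

For the lower bound, a kernel of rank $D$ has $\gamma_n\le D\log(1+n/\lambda^2)\le CDL$. Choose $D=\lfloor c'M/L\rfloor$, with $c'$ small enough that $\gamma_n\le\gamma$ and $D\le c\,\mathfrak s_n(\mathcal P)$. The hypothesis $M\ge CL$ ensures that $D\ge D_0$. Theorem 1 then gives an instance whose normalized error is at least $cR\sqrt D$ with probability at least $3/4>\delta$. No smaller width is valid for that kernel. ∎
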